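# When Is Approximately Universal Packet Scheduling Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

No packet scheduler that sees only target output times can replay every viable schedule exactly, but simulations suggest that Least Slack Time First (LSTF) comes close. *Can any scheduler be guaranteed to come close?* We answer this question for networks with equal packet sizes and equal link speeds.

Suppose every packet has slack at most $\sigma$, where $\sigma\ge2$, and the schedule lasts $T\gg\sigma$ slots. On a fixed connected bidirectional topology in which all simple paths are allowed, the best possible worst-case lateness is $O(\sigma)$ if the topology has at most one cycle, and $\Theta(\sqrt{\sigma T})$ otherwise. The lower bound holds for every online scheduler, even a centralized, randomized one with unlimited headers. The upper bounds are achieved by local schedulers that know $\sigma$.

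With two or more cycles, the best possible worst-case fraction of packets overdue by more than $L\ge\sigma$ is $\Theta(\sigma/L)$ on long schedules. Finally, for fixed $h\ge2$, the worst-case lateness of LSTF over networks with $h$-hop routes is $\Theta(\sigma^{1/h}T^{1-1/h})$. This is polynomially worse than optimal for $h\ge3$.

## 1 Introduction

Mittal, Agarwal, Ratnasamy and Shenker [1] asked whether one packet scheduling algorithm could stand in for all others. Their test is *replay*: each packet is told when it left the network under some other scheduler, and it must now leave no later. They proved that LSTF passes this test when packets have at most two congestion points, and that no scheduler in their model passes it with three.

Their counterexample makes a packet late by a single transmission time, and in their simulations LSTF was seldom later than that. The case for universality therefore rests on *approximate* replay. They left open whether the number of overdue packets, or the amount by which they are overdue, can be bounded.

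The weakest useful guarantee would allow the lateness to depend in any way on the network and on the delays in the original schedule, but not on how long the network has been running. We call a scheduler with this guarantee *approximately universal*. Without it, small replay errors can accumulate indefinitely.

We show that on most topologies such accumulation is unavoidable. With equal packets, equal links and all simple paths allowed, a connected bidirectional topology has an approximately universal scheduler if and only if it has at most one cycle. With two cycles, every online scheduler can be forced to delay packets without bound, on traffic that could be delivered with a delay of four slots.

In §2 we define the model and give the optimal rate at which lateness grows, together with the rate for LSTF. In §3 we quantify three remedies: giving up on some packets, leaving spare capacity, and restricting routes. Related work is in §4 and open questions are in §5. All proofs are in the appendix.

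## 2 Theory: Replaying Schedules Approximately

### 2.1 Definitions and Overview

**Network Model:** A *network* is a finite set of output ports together with a set of *routes*. A route is a sequence of distinct ports, and every contiguous part of a route is also a route. Routes have at most $h$ ports.

Slot $t$ is the time interval $[t,t+1)$. Each port sends at most one packet per slot. A packet sent in slot $t$ reaches its next port, or is delivered, at time $t+1$. Buffers are unlimited.

A *topology* is a simple undirected graph. Its network has one port for each direction of each edge, and its routes are all simple paths.

**Inputs:** A packet $p$ has an integer release time $i(p)\ge0$, a route $path(p)$, and an integer target output time $o(p)$. Its *slack* is $o(p)-i(p)-|path(p)|$. An input is *viable* if some schedule, called the *original schedule*, delivers every packet by its target. A *$(\sigma,T)$-input* is a viable input with all slacks at most $\sigma$ and all targets at most $T$. Throughout, $\sigma\ge2$.

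As in [1], the original schedule may use knowledge of the future, and it may hold a packet at its egress until exactly $o(p)$. In the terminology of [1], that final wait is one more congestion point.

**Lateness:** If the replay delivers $p$ at time $o'(p)>o(p)$, then $p$ is *overdue* by $o'(p)-o(p)$. The *lateness* of the replay is the largest such amount.

**Schedulers:** Our lower bounds apply to every *online* scheduler, meaning one that learns of $p$, including $o(p)$, at time $i(p)$. It may be centralized and randomized, keep unlimited state, and know $\sigma$ and $T$.

Our upper bounds use *local* schedulers, which follow the constraints of [1]:

1. Every port runs the same deterministic rule.
2. A port uses only the headers of its queued packets, static information, and a common clock. It may rewrite a header before forwarding the packet.
3. The header of $p$ is initialized from $i(p)$, $o(p)$ and $path(p)$ alone.

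The static information includes $\sigma$, but not $T$.

### 2.2 Theoretical Results

**Key Results:** Our main theorem classifies all connected topologies. Its hidden constants depend only on the topology.

> **Theorem 1.** Let $G$ be a connected topology.
>
> (a) If $G$ has at most one cycle, a local scheduler has lateness $O(\sigma)$ on every $(\sigma,T)$-input, for all $T$.
>
> (b) Suppose $G$ has at least two cycles and $T/\sigma$ is large enough. Every online scheduler has lateness $\Omega(\sqrt{\sigma T})$, with probability at least $1/2$, on some $(\sigma,T)$-input. A local scheduler has lateness $O(\sqrt{\sigma T})$ on every $(\sigma,T)$-input.

The upper bound in (b) holds on every network. The lower bound uses routes of at most two ports, so each packet has at most three congestion points, counting its egress. Thus the guarantee of [1] does not degrade gradually. Lateness is zero with two congestion points and can be unbounded with three.

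> **Corollary 1.** On a connected topology with at least two cycles, every deterministic online scheduler has unbounded packet delays on some infinite input that can be scheduled with all delays at most four.

We also determine how late LSTF can be.

> **Theorem 2.** Let $h\ge2$. The following hold however LSTF breaks ties.
>
> (a) On any network with routes of at most $h$ ports, LSTF has lateness at most $5\sigma^{1/h}T^{1-1/h}$ on every $(\sigma,T)$-input with $T\ge2^h\sigma$.
>
> (b) There are such a network and constants $c_h,C_h>0$ with the following property. For every $\sigma$ and every $T\ge C_h\sigma$, some $(\sigma,T)$-input gives LSTF lateness at least $c_h\sigma^{1/h}T^{1-1/h}$.

All packets in (b) have the same slack. The bound therefore also applies to FIFO+ [2], in the form that [1] identifies with LSTF.

**Main Takeaway:** *A second cycle rules out approximate universality. LSTF handles as many congestion points as any scheduler can in exact replay, but with routes of three or more ports its worst-case lateness grows polynomially faster than necessary.*

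**Intuition:** A port that receives one new packet per slot cannot shed a backlog. If all of these packets continue to a second port, then the backlog eventually consists of such packets, unless old packets are starved. So an adversary can copy a backlog from one port to the next.

The adversary can also increase it. Where several ports feed several others, a small burst must delay some of the outputs. The original schedule knows which output will stay busy and protects it. An online scheduler has to guess, and on average it loses about $\sigma/2$. A second cycle lets the adversary carry the increased backlog around and repeat the step.

Against a scheduler with lateness $L$, each repetition takes $O(L)$ slots. This gives $L=\Omega(\sigma T/L)$.

## 3 Practical: Keeping Lateness Bounded

These are worst-case results, and they do not contradict the simulations in [1]. They show that any guarantee requires a concession.

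**Overdue Packets and Spare Capacity:** One concession is to let a few packets be very late. Another is to run below full load. A packet *requests* each port on its route in the slot of its release. An input has *utilization at most $\rho$* if each port receives at most $\rho w+\sigma$ requests in any $w$ consecutive slots.

> **Theorem 3.** Fix a connected topology with at least two cycles.
>
> (a) Let $L\ge\sigma$, and let $T\sigma/L^2$ be large enough. Over online schedulers, the smallest worst-case expected fraction of packets overdue by more than $L$ on $(\sigma,T)$-inputs is $\Theta(\sigma/L)$.
>
> (b) Let $k$ be a large enough integer. The smallest lateness that an online scheduler can guarantee on all viable inputs with slack at most $\sigma$ and utilization at most $1-1/k$ is $\Theta(\sigma k)$.
>
> Both upper bounds are achieved by local schedulers, configured with $L$ and $k$ respectively.

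By (b), the obstruction is present before links are saturated. As the utilization $\rho$ approaches one, the best guarantee exceeds the original slack by a factor of order $1/(1-\rho)$.

**Restricted Routing:** The *turn graph* of a network has the ports as its vertices, with an arc $u\to v$ whenever $(u,v)$ is a route. This is the channel dependency graph of Dally and Seitz [3]. A *component* means a strongly connected component of this graph. Let $d$ be the largest number of components met by a directed path.

A *crossing* consists of distinct ports $g_1,\dots,g_m,e_1,\dots,e_m$, where $m\ge2$, with arcs $g_j\to e_j$ and $g_j\to e_{j+1}$ for all $j$ modulo $m$. We prove three statements that apply to any network.

- If the turn graph is acyclic, LSTF has lateness at most $d\sigma$ (Appendix F). This covers up-down routing in a fat-tree.
- If every component is a single port or a directed cycle, a variant of LSTF has lateness at most $2dh(\sigma+1)$ (Appendix C).
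- If some component contains a crossing, the lower bounds of Theorems 1 and 3 apply (Appendices B and E).

Minimum-hop routing is not a remedy in general. In a topology with no cycle shorter than five, every two-link path is the unique shortest path between its ends.

## 4 Related Work

Mittal et al. [1] introduced replay and proved the exact results described above. We use their equivalence between LSTF and earliest deadline first, and their argument for replay with per-hop output times.

In adversarial queueing theory [4], queues can be kept bounded at injection rate one [5]. Rosén and Tsirkin [6] studied delays at that rate. They showed that some inputs have no bounded-delay schedule, and that no online protocol always keeps queues bounded while delivering every packet. They also gave a protocol with bounded delay on inputs that have a bounded-delay schedule and satisfy additional conditions. Corollary 1 shows that some additional condition is necessary.

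Antoniadis et al. [7] and Boyar et al. [8] study maximum delay on a line. The latter prove a lower bound of $4/3$ on the competitive ratio by pushing a backlog from router to router. Corollary 1 rules out every finite deterministic ratio on a fixed connected topology with two cycles.

The outline of our lower bound is to gain a backlog, hold it while the adversary drains, and spread it. This outline appears in Irani and Leung's work on conflict scheduling [9], and in its adaptation by Pa, Rajaraman and Stalfa [10]. In those models a job needs its resources simultaneously, and the ratio obtained grows with the size of the graph. Our network is store-and-forward and stays fixed.

Our general upper bound combines two established ideas: serving traffic in frames [11, 12], and spreading each route's packets evenly, as in fluid schedules [13]. Our upper bounds for LSTF adapt the busy-period analysis of Longest-In-System [14], whose delays on acyclic networks were bounded by Adler and Rosén [15].

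## 5 Open Questions and Future Work

**Arbitrary Route Sets:** Our conditions on the turn graph cover every topology, but not every restricted set of routes. *Is the optimal lateness on every network either bounded or of order $\sqrt T$?*

**More General Links:** Our upper bounds assume equal packet sizes and link speeds, and the constant in Appendix D depends on the number of routes through a port. *Can a local scheduler avoid these restrictions?*

**Causal Originals:** The original schedule in Appendix B uses knowledge of future arrivals. *How well can one replay schedules that were themselves produced by local schedulers?*

# Appendix

## A Notations

For a port $v$ on $path(p)$, the *local deadline* of $p$ at $v$ is
$$\kappa(p,v)=o(p)-(\text{number of ports of } path(p) \text{ from } v \text{ on, including } v).$$
It increases by one at each hop. The original schedule sends $p$ at $v$ in a slot belonging to
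$$[\kappa(p,v)-\sigma,\ \kappa(p,v)].\tag{1}$$
The remaining slack of $p$ at time $t$ is $\kappa(p,v)-t$, so LSTF sends a queued packet of least local deadline.

We write $b=\lfloor\sigma/2\rfloor$, so that $\sigma/3\le b\le\sigma/2$. A *short* packet is one whose route has a single port.

The following lemma restates the argument of [1, Appendix B].

**Lemma 1.** *Suppose each port always sends its queued packet of highest priority, where its priority order is the order in which some feasible schedule $S$ uses that port. Then every transmission occurs no later than in $S$.*

*Proof.* Induct on the slot $t$ in which $S$ sends $p$ at $v$. By time $t$, packet $p$ has reached $v$, and all packets of higher priority have left $v$. So $p$ is sent in slot $t$ unless it was sent earlier. ∎

## B Unbounded Lateness at a Crossing

**Proposition 1.** *Suppose a component with $n$ ports contains a crossing. For all integers $L\ge\sigma$ and $T$, there is a distribution over $(\sigma,T)$-inputs with the following property. For every online scheduler, the number $Z$ of packets overdue by more than $L$ satisfies*
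$$\mathbb E[Z]\ge\frac{\sigma T}{15nL}-6L.$$
*If $\sigma T\ge200nL^2$, then also $\Pr[Z\ge1]\ge1/2$.*

### B.1 The Input

Every packet has slack exactly $\sigma$. Put $P=L+2\sigma+2\le4L$.

The input consists of rounds. Each round starts with a *carrier* port in the component, chosen arbitrarily for the first round. A round has three stages. Slots are numbered from zero within each phase or stage.

**Spreading.** List the component as $v_0,\dots,v_{n-1}$, where $v_0$ is the carrier and each later $v_j$ has an arc from some earlier port $u_j$. For $j=1,\dots,n-1$, run a phase of $P+1$ slots:

- In each of the first $P$ slots, release a packet with route $(u_j,v_j)$.
- In the last slot, release a short packet at $u_j$.
- In every slot, release a short packet at each of $v_0,\dots,v_{j-1}$ other than $u_j$.

**Crossing.** This stage has $P+1$ slots. In slot $t<P$, for each $j$, release a packet with route $(g_j,e_j)$ if $t$ is even and $(g_j,e_{j+1})$ if $t$ is odd. In slots $0,2,\dots,2b-2$, also release an *extra* short packet at each $g_j$. Release nothing in slot $P$.

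**Selection.** Draw $J$ uniformly from $\{1,\dots,m\}$. For $2b$ slots, release one short packet per slot at $e_J$. This port is the next carrier.

Since $n\ge4$, a round lasts $\ell=n(P+1)+2b\le5nL$ slots. We use $K=\max(0,\lfloor(T-\sigma)/\ell\rfloor)$ rounds. Then $K\ge T/(5nL)-2$, and so
$$Kb\ge\frac{\sigma T}{15nL}-L.\tag{2}$$

### B.2 The Input Is Viable

The original schedule sends spreading and selection packets without waiting. In phase $j$, port $v_j$ is used only in slots $1,\dots,P$, and each earlier port is used once per slot. So spreading causes no conflict.

In the crossing stage, each $g_j$ carries two flows, and at least one of them does not lead to $e_J$. Delay every packet of one such flow by exactly $2b\le\sigma$ slots at $g_j$. Let no other two-port packet wait.

An even delay preserves parity. Hence the two flows at each $g_j$ use slots of opposite parity, and so do the two flows at each $e_j$. The delayed flow vacates its first $b$ slots at $g_j$. The extra packets use these slots, each waiting at most one slot.

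Port $e_J$ sends its last crossing packet in slot $P$, before selection begins. Every other port finishes by slot $P+2b$, which is the last slot of the round. So each round is completed within its own slots, and all targets are met. The targets are at most $K\ell+\sigma\le T$.

### B.3 Each Round Increases the Backlog

By fixing its random bits, we may assume the scheduler is deterministic.

A packet that is not delivered by time $o(p)+L$ *expires* at that time. Let $Z(t)$ count the packets that have expired by time $t$. Let $W_v(t)$ count the packets that request $v$, were released before time $t$, were not sent by $v$ before time $t$, and have not expired by time $t$.

Since $o(p)\le i(p)+\sigma+2$, every packet counted in $W_v(t)$ satisfies
$$i(p)\ge t-L-\sigma-1>t-P+2b.\tag{3}$$
Apart from extra packets, each port is requested at most once per slot. Extra packets of different rounds are released more than $P$ slots apart. Therefore
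$$W_v(t)\le P+b\le5L.\tag{4}$$

Define $V_v(t)=W_v(t)+Z(t)$. If $v$ receives $a$ requests in slot $t$, then
$$V_v(t+1)\ge V_v(t)+a-1.\tag{5}$$
Fix a round, and let $X$ be the value of $V$ at its carrier when it starts.

**Step 1: After spreading, $V_v\ge X$ throughout the component.** Suppose this holds for $v_0,\dots,v_{j-1}$ at the start $s$ of phase $j$. By (5), it holds for these ports throughout the phase.

By (3), every packet counted in $W_{u_j}(s+P)$ has route $(u_j,v_j)$. Such a packet cannot be sent by $v_j$ before time $s+P+1$. At that time, it either expires or is counted in $W_{v_j}$. Hence
$$V_{v_j}(s+P+1)\ge V_{u_j}(s+P)\ge X.$$

**Step 2: The crossing adds $b$ on average.** Now let $s$ be the start of the crossing stage. By (5), $V_{g_j}(s+P)\ge X+b$ for every $j$.

By (3), the packets counted in the quantities $W_{g_j}(s+P)$ are all two-port crossing packets. Each either expires at time $s+P+1$ or is counted at its second port. Therefore
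$$\frac1m\sum_j V_{e_j}(s+P+1)\ \ge\ \frac1m\sum_j V_{g_j}(s+P)\ \ge\ X+b.\tag{6}$$

**Step 3: Selection keeps the gain.** The quantities in (6) are determined before $J$ is drawn. By (5), $V_{e_J}$ does not decrease during selection. So, given the past, the next round starts with a value of at least $X+b$ in expectation.

After $K$ rounds, the expected value of $V$ at the carrier is at least $Kb$. By (4), $\mathbb E[Z]\ge Kb-5L$. Together with (2), this proves the first claim.

**Step 4: The probability bound.** At each round boundary, let $U$ be the carrier's value of $W$ if no packet has expired, and let $U=6L$ otherwise. Consider a round that starts with no expired packet.

If a packet expires by the time $J$ is drawn, then $U$ rises by at least $L\ge b$. Otherwise, (6) holds with $W$ in place of $V$. The next value of $U$ is then at least the value of $W_{e_J}$ at the draw, whether or not a packet expires during selection. In both cases $U$ rises by at least $b$ in expectation.

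After an expiry, $U$ stays constant. Summing over the rounds gives $Kb\cdot\Pr[Z=0]\le6L$. If $\sigma T\ge200nL^2$, then (2) gives $Kb\ge12L$, so $\Pr[Z=0]\le1/2$. ∎

## C Bounded Lateness When Every Component Is a Cycle

**Algorithm:** Let $r(p,v)$ count the ports after $v$ on $path(p)$ that lie in the component of $v$. Port $v$ sends a queued packet of least
$$\mu(p,v)=\kappa(p,v)-(\sigma+1)\,r(p,v).$$
This is LSTF with $\sigma+1$ slots reserved for each remaining hop on the current cycle.

Ties are broken by one fixed order at all ports. For example, compare $(i(p),o(p),path(p))$ lexicographically, and serve identical packets first-come first-served.

**Proposition 2.** *If every component is a single port or a directed cycle, this scheduler has lateness at most $2dh(\sigma+1)$ on every $(\sigma,T)$-input.*

*Proof.* We construct a feasible schedule that uses each port in priority order, and then apply Lemma 1. Shift time so that all values of $\mu$ are nonnegative, and put $\Delta=h(\sigma+1)$.

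For each slot $t\ge0$ in which the original schedule leaves $v$ idle, add a dummy short packet at $v$. It has $\kappa=\mu=t$, and we regard it as sent in slot $t$. Now $v$ has exactly one packet for each original slot $t$. By (1), that packet satisfies
$$t\le\kappa,\qquad t-(\sigma+1)(h-1)\le\mu\le t+\sigma.\tag{7}$$
Let $rank(p,v)$ be the number of packets, including dummies, that precede $p$ in the priority order at $v$.

**Step 1: Ranks are close to local deadlines.** By (7), every packet whose original slot is below $\mu(p,v)-\sigma$ precedes $p$. Also, $p$ and all packets preceding it have original slots at most $\mu(p,v)+(\sigma+1)(h-1)$. It follows that
$$|rank(p,v)-\kappa(p,v)|\le\Delta.\tag{8}$$

**Step 2: Ranks increase along a cycle.** Suppose $p$ uses an arc $u\to v$ within a component. Call the packets that use this arc *through* packets. Each through packet $q$ has $\mu(q,v)=\mu(q,u)+\sigma+2$. So the same through packets precede $p$ at both ports.

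Put $\phi=\mu(p,u)$. Let $x$ be the number of non-through packets that $u$ sends in original slots $0,\dots,\phi$.

The only successor of $u$ in its component is $v$, and a route cannot return to a component it has left. So every non-through packet at $u$ has $\mu=\kappa$. By (7), at most $x$ of these packets precede $p$ at $u$.

In original slots $0,\dots,\phi$, port $u$ sends $\phi+1-x$ through packets. Only these through packets can be among the $\phi+2$ packets that $v$ sends in slots $0,\dots,\phi+1$. So at least $x+1$ of the latter are non-through. By (7), each has $\mu\le\phi+1+\sigma<\mu(p,v)$, and hence precedes $p$ at $v$. Thus
$$rank(p,v)\ge rank(p,u)+1.\tag{9}$$

**Step 3: The schedule.** Let $d(v)\le d$ be the largest number of components met by a path ending at $v$. Send each real packet $p$ at $v$ in slot
$$rank(p,v)+(2d(v)-1)\Delta.$$
Each port then uses distinct slots, in priority order. By (8), the slot lies between $\kappa(p,v)+(2d(v)-2)\Delta$ and $\kappa(p,v)+2d(v)\Delta$. In particular, it is at least $i(p)$.

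The slots of a packet increase strictly along its route. Within a component this is (9). Between components it follows from the bounds just given, because $\kappa$ and $d(\cdot)$ both increase. So the schedule is feasible, and its lateness is at most $2d\Delta$. ∎

## D A Pacing Scheduler for Every Network

Let $R$ be the largest number of routes through one port, and put $H=\sigma+h+hR$.

**Algorithm:** Divide time into frames. Packets released in a frame wait at their first port until the next frame begins.

Suppose that next frame begins at time $t$ and has $C+hR$ slots, where $C\ge1$. The first port of each route numbers that route's $N$ waiting packets $j=0,\dots,N-1$. It writes $\theta=t+\lfloor jC/N\rfloor$ in the header of packet $j$.

A packet becomes *due* at its $a$-th port in slot $\theta+(a-1)R$. Among its queued packets that are due, a port sends one that became due earliest.

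**Lemma 2.** *Suppose that in every frame each port receives at most $C$ requests, where $C+hR$ is the length of the next frame. Then every packet is delivered by the end of the frame after its release.*

*Proof.* By induction on frames, we may ignore packets from earlier frames.

Fix a port and $w\ge1$ consecutive slots. A route with $N$ packets has fewer than $wN/C+1$ of them becoming due in these slots. Summing over routes, at most $w+R-1$ packets become due.

We show by induction on $s$ that a packet due in slot $s$ is sent by slot $s+R-1$. The induction hypothesis implies that every packet due by slot $s$ has reached its port when it becomes due.

Suppose the packet is sent in slot $s'$. Let $[s_0,s']$ be the longest interval ending at $s'$ in which the port sends, in every slot, a packet due by slot $s$. Then $s_0\le s$, and all these packets became due in $[s_0,s]$. Hence $s'-s_0+1\le s-s_0+R$, as claimed.

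The last due slot is at most $t+C-1+(h-1)R$, so every packet is delivered within the frame. ∎

**Proposition 3.** *On any network, and for viable inputs with slack at most $\sigma$, each of the following is achieved by a local scheduler:*

*(a) lateness at most $3\sqrt{HT}+3H$ when all targets are at most $T$;*

*(b) at most a $6H/L$ fraction of packets overdue by more than a given $L\ge2$;*

*(c) lateness at most $2Hk$ when the utilization is at most $1-1/k$, for a given integer $k$.*

*Proof.* The original schedule completes each packet within $\sigma+h$ slots of its release. So a frame of $F$ slots brings at most $F+\sigma+h$ requests to any port.

(a) Give frame $j=0,1,\dots$ length $(j+1)H$. Each frame is $H$ slots longer than the previous one, so Lemma 2 applies. A packet released in frame $j$ is delivered within $(2j+3)H$ slots. That frame starts at time $Hj(j+1)/2\le T$, so $j\le\sqrt{2T/H}$.

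(b) Use frames of length $F=\lfloor L/2\rfloor$, and put $\eta=(H+R)/F\le6H/L$. We may assume $\eta<1$. At each frame boundary, the first port demotes $\lfloor\eta N\rfloor$ of each route's $N$ new packets. Demoted packets use only slots that would otherwise be idle.

The other packets make at most
$$(1-\eta)(F+\sigma+h)+R\le F-hR$$
requests to any port. By Lemma 2, they are delivered within $2F\le L$ slots.

(c) Use frames of length $F=Hk$. Each brings at most $F-H+\sigma\le F-hR$ requests to any port, so Lemma 2 applies. ∎

## E From Turn Graphs to Topologies

**Lemma 3.** *Let $G$ be a connected topology. If $G$ has at most one cycle, every component of its turn graph is a single port or a directed cycle. Otherwise, some component contains a crossing.*

*Proof.* A directed cycle in the turn graph is a closed walk in $G$ that never reverses. Its edges form a subgraph of minimum degree at least two. If $G$ has at most one cycle, the walk must therefore go around that cycle in one direction. This proves the first statement.

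Now suppose $G$ has two cycles. Repeatedly delete vertices of degree one. The remaining graph $G'$ is connected, has minimum degree at least two, and contains both cycles. So some vertex $w$ has three distinct neighbors $a_1,a_2,a_3$ in $G'$. The ports $g_j=(a_j\to w)$ and $e_j=(w\to a_{j+1})$, with indices modulo three, form a crossing.

Give each turn of $G'$ at a vertex $x$ the weight $1/(\deg_{G'}x-1)$. Every port of $G'$ then has incoming weight one and outgoing weight one. These weights form a positive circulation, so every such turn lies on a directed cycle, and its two ends lie in the same component. The six turns of the crossing connect its six ports, so these ports all lie in one component. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 3 and Proposition 2.

For the lower bound in (b), use Lemma 3 and Proposition 1 with $L=\lfloor\sqrt{\sigma T/(200n)}\rfloor$. This is at least $\sigma$ when $T\ge200n\sigma$. By averaging, one input in the distribution attains the probability bound. The upper bound is Proposition 3(a), since $H=O(\sigma)$ on a fixed network. ∎

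**Proof of Corollary 1.** Take $\sigma=2$, and build one block of input for each $L=2,3,\dots$. Start each block after all targets of the previous one. Given the earlier blocks, the scheduler acts as an online scheduler on the next block. So Proposition 1 supplies a block with lateness greater than $L$. In the original schedule, every packet is delivered within $\sigma+2=4$ slots. ∎

**Proof of Theorem 3.** The upper bounds are Proposition 3(b) and (c).

For the lower bound in (a), the inputs of Proposition 1 are viable on $n$ ports, so they have at most $nT$ packets. When $T\ge180nL^2/\sigma$, the expected fraction overdue by more than $L$ is therefore at least $\sigma/(30n^2L)$.

For the lower bound in (b), let $k\ge2$. From the input of Appendix B, delete every packet released in a slot congruent to $-1$ modulo $k$. This preserves viability and removes at most $2nT/k$ packets.

Apart from extra packets, a port is requested at most once per surviving slot. The extra packets of a round at $g_j$ are followed by a selection stage, which contains at least $b$ surviving slots with no request for $g_j$. So in any $w$ consecutive slots, the number of requests to a port exceeds the number of surviving slots by at most $b$. It is thus at most $(1-1/k)w+1+b\le(1-1/k)w+\sigma$, and the utilization is at most $1-1/k$.

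A scheduler for the thinned input is also a scheduler for the full input, one that ignores the deleted packets. By Proposition 1, the expected number of surviving packets overdue by more than $L$ is at least
$$\frac{\sigma T}{15nL}-6L-\frac{2nT}{k}.$$
Take $k\ge60n^2$ and $L=\lfloor\sigma k/(60n^2)\rfloor$. Then $L\ge\sigma$, and this expression is positive for large $T$. ∎

## F LSTF: Upper Bounds on Lateness

If LSTF sends $p$ at $v$ in slot $t$, define $lag(p,v)=t-\kappa(p,v)$. Let $in(p,v)$ be the arrival time of $p$ at $v$, minus $\kappa(p,v)$.

At the first port of $p$, we have $in(p,v)\le0$. At any later port, $in(p,v)$ equals the lag at the previous port. The lag at the last port is $o'(p)-o(p)$.

**Lemma 4.** *For every $p$ and $v$, there is a packet $q$, sent by $v$ no later than $p$, such that*
$$lag(p,v)\le in(q,v)+\sigma,\tag{10}$$
$$\kappa(q,v)\le\kappa(p,v)+in(p,v)+\sigma-lag(p,v).\tag{11}$$

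*Proof.* Suppose $p$ is sent in slot $t$. Let $[s,t]$ be the longest interval ending at $t$ in which $v$ sends, in every slot, a packet with local deadline at most $\kappa(p,v)$. Then $p$ arrived no later than time $s$, and every packet sent in the interval arrived no earlier than time $s$.

Let $q$ have the least local deadline among these packets. By (1), there are at most $\kappa(p,v)-\kappa(q,v)+1+\sigma$ of them. Their number is $t-s+1$, so
$$lag(p,v)\le s-\kappa(q,v)+\sigma.$$
Both $q$ and $p$ arrive no earlier than $s$. Bounding $s$ by the arrival time of $q$ gives (10), and bounding it by the arrival time of $p$ gives (11). ∎

If the turn graph is acyclic, induction along it using (10) shows that the lateness is at most $d\sigma$.

**Proof of Theorem 2(a).** Put $\gamma=2(\sigma/T)^{1/h}\le1$ and $\beta=1+1/\gamma$, so that $2\le\beta\le2/\gamma$. Define
$$y_{h-1}=0,\qquad y_{j-1}=\beta(y_j+\sigma),\qquad B=y_0.$$
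Then $B=\sigma(\beta+\dots+\beta^{h-1})\le2\sigma\beta^{h-1}\le2\sigma^{1/h}T^{1-1/h}$.

We claim that if $v$ is the $j$-th port of $p$, with $j\le h-1$, then
$$lag(p,v)\le B+\gamma\kappa(p,v)-y_j.\tag{12}$$

Induct on the slot of transmission. Write $\kappa=\kappa(p,v)$ and $x=lag(p,v)$, and take $q$ from Lemma 4. Any previous hop of a packet has index at most $h-1$. So the induction hypothesis gives
$$in(q,v)\le B+\gamma\kappa(q,v),\qquad in(p,v)\le B+\gamma\kappa-y_{j-1}.$$
Both bounds also hold at a first port, where $in\le0$. Combining them with (10) and (11),
$$x\le\sigma+B+\gamma\big(\kappa+B+\gamma\kappa-y_{j-1}+\sigma-x\big).$$
Solving for $x$ gives
$$x\le\sigma+B+\gamma\kappa-y_{j-1}/\beta=B+\gamma\kappa-y_j,$$
which proves (12).

By (12), every value of $in$ is at most $B+\gamma T$. By (10), the lateness is at most $\sigma+B+\gamma T\le5\sigma^{1/h}T^{1-1/h}$. ∎

## G LSTF: A Matching Lower Bound

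The idea is recursive. A port with a standing backlog of $x$ acts as a delay line. We place such ports in front of a smaller network, and run there an input that builds a backlog of $y$. This produces a backlog of $x+y$, which we copy back into the delay lines.

The network $N_h$ is a finite set of ports, specified below. Its routes are all sequences of at most $h$ distinct ports. As in the counterexamples of [1], one may think of the ports as joined by uncongested links with no delay.

Every packet has slack exactly $\sigma$. The *nominal slot* of $p$ at its $j$-th port is $i(p)+j-1$. LSTF then sends a packet of least nominal slot. An *execution* is a run of LSTF with any tie-breaking.

Call a time *clean* if two conditions hold:

- The original schedule has delivered all packets released before it.
- In every execution only short packets remain, and the number at each port is the same in all executions. This number is the port's *backlog*.

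An input *builds $x$ at $z$ in time $\tau$* if all its packets are released before $\tau$, time $\tau$ is clean, $z$ has backlog $x$, and all other ports are empty.

**Lemma 5.** *For each $h\ge2$ there are a network $N_h$, a port $z$ and a constant $A_h$ such that, for all $\sigma$ and all integers $m\ge1$, some viable input builds $bm^{h-1}$ at $z$ in time at most $A_hbm^h$. This input releases at most two packets per slot with any given first port.*

### G.1 Basic Operations

To *hold* a port is to release one short packet there in every slot. The original schedule sends these packets at once. Any port with a backlog is held unless we say otherwise. To *drain* a port is to release nothing there until it is empty.

We use two immediate facts.

**(Delay)** Suppose a port has backlog $x$ at a clean time. Suppose that from then on it is the first port of exactly one packet per slot, and receives nothing else. Then it sends each of these packets exactly $x$ slots after its release.

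**(Handover)** Suppose a port has finished its earlier packets by time $t$. Suppose $x$ more packets reach it at times $t,\dots,t+x-1$, all with nominal slots there below $t$. If we hold the port from slot $t$ on, these $x$ packets take priority. So at time $t+x$ the port contains exactly $x$ short packets.

**Copying.** At a clean time, which we call $0$, let $g$ have backlog $x$ and let $e$ be empty. Release one packet with route $(g,e)$ in each of slots $0,\dots,x-1$. Hold $g$ from slot $x$, and hold $e$ from slot $x+1$.

The original schedule needs no waiting. By (Delay) and (Handover), time $2x+1$ is clean, with backlog $x$ at both ports.

### G.2 Proof of Lemma 5 for $h=2$

The ports are $g_1$, $g_2$ and $z$. One round increases the backlog of $z$ from $x$ to $x+b$.

Copy the backlog to $g_1$ and $g_2$, drain $z$, and call the resulting time $0$. In each slot $t=0,\dots,x+3b-1$, release:

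- for even $t$, a packet with route $(g_1,z)$ and a short packet at $g_2$;
- for odd $t$, a packet with route $(g_2,z)$ and a short packet at $g_1$.

When $t<2b$, release two copies of the short packet. Afterwards, drain $g_1$ and $g_2$. Hold $z$ from slot $x+3b+1$.

The original schedule sends the two-port packets without waiting. At each $g_j$, it sends the short packets in release order, in the slots of the other parity. They wait at most $2b\le\sigma$ slots and are delivered by time $x+5b$.

Under LSTF, the backlog of each $g_j$ grows to $x+b$ during the first $2b$ slots. The two-port packet released in slot $t$ therefore reaches $z$ by time $t+x+b+1$, and exactly then if $t\ge2b$. The nominal slots of these packets at $z$ increase with $t$. By induction on $t$, each is sent there by slot $t+x+b+1$.

So (Handover) applies to the last $x+b$ of them, starting at time $x+3b+1$. Time $2x+5b+1$ is clean, with backlog $x+b$ at $z$ and nothing elsewhere.

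A round takes $O(x+b)$ slots. Starting from $x=0$, we build $bm$ in $m$ rounds and $O(bm^2)$ slots.

### G.3 From $h$ to $h+1$

Let $I$ be an input on $N_h$ that builds $y=bm^{h-1}$ at $z$ in time $\tau\le A_hbm^h$. To form $N_{h+1}$, add two *gate* ports for each port of $N_h$, and one more port $z'$. One round increases the backlog of $z'$ from $x$ to $x+y$.

**The round.** Copy the backlog of $z'$ to every gate, drain $z'$, and call the resulting time $0$.

Extend $I$ by one packet with route $(z,z')$ in each of slots $\tau,\dots,\tau+x+y-1$. Release the packets of this extended input in their usual slots, but prefix each route with a gate of its first port. Two packets with the same release slot and first port use different gates.

Add short packets so that every gate receives exactly one packet in each of slots $0,\dots,\tau+x+y-1$, and then drain the gates. Hold $z'$ from slot $t=\tau+x+y+2$. No other port is held during this part of the round.

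Routes have at most $\max(h+1,3)=h+1$ ports. At most one packet per slot starts at any given port.

**The original schedule.** No packet waits at a gate. The packets of $I$ then follow their original schedule one slot later, and finish by time $\tau+1$.

Number the added packets $j=0,\dots,x+y-1$. Packet $j$ uses $z$ in slot $\tau+j+1$ and $z'$ in slot $\tau+j+2<t$. There are no conflicts, and all targets are met.

**LSTF.** By (Delay), every packet of the extended input reaches its former first port exactly $x+1$ slots after its release. All nominal slots beyond the gates have increased by one, so their order is unchanged. The ports of $N_h$ therefore perform an execution of the extended input, delayed by $x+1$ slots.

In every such execution, $z$ has backlog $y$ when the added packets begin to arrive. By (Delay) again, added packet $j$ reaches $z'$ at time
$$(\tau+j)+(x+1)+(y+1)=t+j.$$
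Its nominal slot there is $\tau+j+2<t$. By (Handover), $z'$ has backlog $x+y$ at time $t+x+y$. All other ports are empty by then, so this time is clean.

**Duration.** A round takes $O(x+y+\tau)$ slots, with a constant that depends only on $h$. This is $O(bm^h)$ as long as $x\le my$. So $m$ rounds build $my=bm^h$ at $z'$ in $O(bm^{h+1})$ slots. This completes the proof of Lemma 5. ∎

### G.4 Proof of Theorem 2(b)

Choose the largest $m$ with $A_hbm^h+\sigma\le T$. The input of Lemma 5 is then a $(\sigma,T)$-input. When $T/\sigma$ is large enough in terms of $h$, its final backlog satisfies
$$x=bm^{h-1}=\Omega(\sigma^{1/h}T^{1-1/h})\qquad\text{and}\qquad x\ge2\sigma.$$
The last packet of this backlog waits at least $x$ slots. It is therefore overdue by at least $x-\sigma\ge x/2$. ∎
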